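# WHICH LOSS FUNCTIONS SHARE THE OPTIMAL REGULARIZATION PARAMETER OF PREDICTION ERROR?

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: method of regularization; generalized cross-validation; Dvoretzky dimension; deconvolution; minimax rates.*

## ABSTRACT

We study the method of regularization for first kind equations with Gaussian errors and polynomially decaying singular values, when the error of the solution is measured in a seminorm that need not be quadratic. The seminorm is subject only to polynomial growth conditions, and risks are maxima over a Sobolev type class below the saturation limit. We show that the order of an optimal regularization parameter depends on the loss only through its Dvoretzky dimension. The parameter that is optimal for prediction is optimal for the loss if and only if this dimension is proportional to the degrees of freedom. In that case generalized cross-validation (GCV) attains the minimax rate among all estimators. Otherwise no rule for choosing the parameter attains the optimal rates for both criteria. For periodic deconvolution with kernel coefficients $j^{-\beta}$ and Hölder smoothness $\nu$ below saturation, we also find the exact order of the maximum $L_p$ risk of GCV. For $p\ge 2+(2\beta+1)/\nu$ it is of larger order than the risk of a fixed choice of the parameter.

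## 1. INTRODUCTION

Suppose that a function $f$ is to be recovered from data

$$Y_i=\int_0^1K(t_i,x)f(x)\,dx+\text{error}_i,\qquad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors. The regularized estimate $\hat f_\lambda$ minimizes

$$\frac1n\sum_{i=1}^n\,[Y_i-(Kf)(t_i)]^2+\lambda\|f\|^2 .$$

In practice $\lambda$ is often chosen by GCV (Craven and Wahba [4]). This and related methods are known to be efficient for predicting $Kf$ (Li [14], Kneip [11]), although it is usually $f$ that is wanted.

Wahba and Wang [18] asked when the optimal $\lambda$ is insensitive to the loss. They considered periodic convolutions, with losses that are weighted sums of squared Fourier coefficients. Let the coefficients of the solution and the kernel decay like $j^{-\alpha}$ and $j^{-\beta}$, and let the penalty have order $m$. They found that, below saturation, one rate $\lambda\asymp n^{-(m+\beta)/(\alpha+\beta)}$ serves for prediction, for the solution and for a range of its derivatives.

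Later work has treated the data based choices themselves. See Lukas [15] for GCV, Chernousova and Golubev [3] and Li and Werner [13] for unbiased prediction risk estimation, and Jahn and Kirilin [7] for GCV with spectral cut-off. Blanchard, Hoffmann and Reiß [1] treat residual based stopping. These papers all concern Hilbert norms that are diagonal in the singular basis. For more general norms, Juditsky and Nemirovski [9] design an estimator for the given norm, which leaves open whether tuning for prediction would have been enough.

Here we answer the question of [18] for seminorms of polynomial growth. Restrict the loss to the span of the first $J$ singular functions. Let $w(J)$ be its largest value on errors of unit prediction norm, and let $v(J)$ be its mean value on standard white noise. The number

$$k(J)=v(J)^2/w(J)^2$$

is the Dvoretzky dimension of convex geometry (see Milman and Schechtman [16]). It lies between $2/\pi$ and $J$.

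Suppose that the squared singular values decay like $i^{-r}$, and that $Kf$ ranges over a Sobolev type class of order $s$, where $\frac12<s<r$. In Section 4 we show that an optimal parameter is

$$\lambda=J^{-r},\qquad\text{where}\quad J^{2s}k(J)\asymp n .$$

For prediction $k(J)\asymp J$. The strength $w$ of the loss does not appear in this equation, which explains the insensitivity found in [18]. The condition $k(J)\asymp J$ turns out to be necessary and sufficient for insensitivity, and also for GCV to be minimax in order among all estimators.

Section 5 contains examples. For the kernels of [18] the condition holds for $L_p$ errors exactly when $p\le2$. For a boxcar kernel it can fail even for the $L_2$ error of the solution. Section 6 gives the exact $L_p$ rates of GCV over Hölder classes. For instance, in direct observation with a second derivative penalty and smoothness 2, the worst case uniform error of GCV has order $n^{-1/3}$. A fixed $\lambda$ gives $n^{-2/5}$ up to a logarithm.

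## 2. THE MODEL AND A LEMMA ON THE GCV ESTIMATE

Diagonalize the sampled operator and the penalty simultaneously; they need not commute. This gives functions $\phi_1,\dots,\phi_n$ whose images are orthonormal in the empirical inner product, and which are orthogonal for the penalty, with $\|\phi_i\|^2=\mu_i$. Until Section 6 we take $f$ in their span. In these coordinates

$$f=\sum_{i\le n} g_i\phi_i,\qquad y_i=g_i+\epsilon\xi_i,\qquad \hat f_\lambda=\sum_{i\le n}A_i(\lambda)y_i\phi_i . \tag{2.1}$$

Here $\epsilon=\sigma/\sqrt n$, the $\xi_i$ are independent $N(0,1)$, and $A_i(\lambda)=(1+\lambda\mu_i)^{-1}$. Put $B_i=1-A_i$. The Euclidean norm $\|g\|$ is the prediction norm. We assume that

$$0<\mu_1\le\dots\le\mu_n,\qquad \mu_i\asymp i^r,\qquad r>1. \tag{2.2}$$

Throughout, $\sigma$ is fixed and $n$ is large. The $\phi_i$, the $\mu_i$ and the loss may depend on $n$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $n$, $\lambda$ or $f$.

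For $0\le\lambda\le\infty$ let $J=J(\lambda)=\min\{n,\max(1,\lambda^{-1/r})\}$. Then

$$A_i\lesssim\min\{1,(J/i)^r\},\qquad B_i\lesssim\min\{1,(i/J)^r\}. \tag{2.3}$$

The first inequality can be reversed if $\lambda\le1$, and the second if $\lambda\ge n^{-r}$. In particular, for $\lambda\le 1$ the degrees of freedom $\sum A_i$ have order $J$.

With a bar denoting the average over $i$, the GCV function is

$$V(\lambda)=\sum_{i\le n} u_i^2y_i^2,\qquad u_i=B_i/\bar B,$$

extended to $\lambda=0$ by continuity. Let $\hat\lambda$ be its largest minimizer over $[0,\infty]$, and put $\hat J=J(\hat\lambda)$. Call a random variable $T\ge1$ *tame* if each of its moments is bounded uniformly in $n$ and $f$.

**Lemma 1:** There is a constant $\eta>0$ with the following property. Suppose that $1\le N\le n$ and

$$\sum_{i\le M}B_i(N^{-r})^2g_i^2\le\epsilon^2(N+\eta M),\qquad 1\le M\le n. \tag{2.4}$$

Then there is a tame $T$ such that $\sum_{i\le M}\xi_i^2\le TM$ for all $M\ge1$, and

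$$\hat J\le TN, \tag{2.5}$$

$$\sum_{i\le M}B_i(\hat\lambda)^2g_i^2\le T\epsilon^2M\qquad\text{for all }M\ge\hat J. \tag{2.6}$$

**Proof:** By scaling, take $\epsilon=1$. For $\theta\in(0,1)$, to be fixed below, put

$$Z=\max_{0\le M\le n}\Big(\Big|\sum_{i\le M}(\xi_i^2-1)\Big|-\theta M\Big).$$

By Bernstein's inequality, the $M$th term exceeds $t>0$ with probability at most $2e^{-c_\theta(M+t)}$. Hence $1+Z$ is tame. Also $\sum_{i\le M}\xi_i^2\le2M+Z$.

Fix $\lambda$ with $J=J(\lambda)\ge N$, and let $e_i=\min\{1,(J/i)^r\}+J/n$. This sequence is nonincreasing, with $e_1\le2$, $ne_n\le2J$ and $\sum e_i\lesssim J$. The $u_i$ are nondecreasing with average one, and

$$u_i\lesssim\min\{1,(i/J)^r\},\qquad |u_i-1|\lesssim e_i. \tag{2.7}$$

Indeed, if $\lambda\ge n^{-r}$, then $\bar B\gtrsim1$ and $u_i-1=(\bar A-A_i)/\bar B$. If $\lambda<n^{-r}$, then $J=n$ and $u_i\asymp(i/n)^r$.

Let primes refer to $\lambda'=N^{-r}$, and put $d_i=u_i^2-u_i'^2$. Since $u_i\le\frac12$ for $i\le cJ$,

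$$\sum d_i=\sum(u_i-1)^2-\sum(u_i'-1)^2\ge cJ-CN .$$

The sequences $1-u_i^2$ and $1-u_i'^2$ are monotone and $O(e_i)$, so summation by parts gives

$$\Big|\sum d_i(\xi_i^2-1)\Big|\lesssim\theta J+Z .$$

Moreover $|d_i|\lesssim B_i'^2e_i$. This follows from the first part of (2.7) for $i\le N$, and from the second for $i>N$. Summing by parts again, and using (2.4),

$$\sum|d_i|g_i^2\lesssim N+\eta J,\qquad\sum|d_i|\xi_i^2\lesssim J+Z .$$

Since $|y_i^2-\xi_i^2|\le\theta\xi_i^2+2g_i^2/\theta$, we obtain

$$V(\lambda)-V(\lambda')=\sum d_iy_i^2\ge(c-C\theta-C\eta/\theta)J-C(N/\theta+Z),$$

where $c$ and $C$ do not depend on $\theta$ or $\eta$. Choose $\theta$, and then $\eta\le1$, so that the coefficient of $J$ is positive. Then $\hat J\lesssim N+Z$, which gives (2.5).

Next let $S(\lambda)=\sum B_i^2y_i^2=V(\lambda)\bar B^2$. By (2.4), $V(\hat\lambda)\le V(\lambda')\lesssim(1+Z)n$. Since $\hat\lambda$ minimizes $V$, for every $\lambda$,

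$$S(\hat\lambda)-S(\lambda)\le V(\hat\lambda)\,\big(1-\bar B(\lambda)^2\big)\lesssim(1+Z)J(\lambda).$$

Let $M\ge\hat J$. If $M\ge n$, take $\lambda=0$. Otherwise $\hat\lambda\ge M^{-r}$, and we take $\lambda=cM^{-r}$ with $c$ small. In both cases $B_i(\lambda)\le B_i(\hat\lambda)$ for all $i$, and $B_i(\lambda)\le\frac12B_i(\hat\lambda)$ for $i\le M$. Hence

$$\tfrac34\sum_{i\le M}B_i(\hat\lambda)^2y_i^2\lesssim(1+Z)M .$$

As $g_i^2\le2y_i^2+2\xi_i^2$, (2.6) follows with $T=C(1+Z)$. ∎

## 3. THE ESTIMATION ERROR UNDER A GENERAL SEMINORM

For a loss that is not quadratic, the sizes of the $g_i$ do not determine the risk. We therefore take the maximum risk over a class.

Let $X_J$ be the span of the $\phi_i$ with $i\le J$, and let $\frac12<s<r$. We say that $F$ is a *class of order $s$* if

$$\sum_{i\ge M}g_i^2\lesssim M^{-2s}\qquad\text{for all } f\in F,\ M\ge1, \tag{3.1}$$

and, for a constant $c_0>0$,

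$$F\supset\{f\in X_J:\|g\|\le c_0J^{-s}\},\qquad1\le J\le n. \tag{3.2}$$

The ellipsoid $\sum i^{2s}g_i^2\le1$ is an example. The unit ball of the penalty has $s=r/2$. The solutions of [18] correspond to $s=\alpha+\beta-\frac12$ and $r=2(m+\beta)$, and $s<r$ excludes the saturated case (C) of their theorem.

Let the loss $L$ be a seminorm on $X_n$, and define

$$w(J)=\max\{L(f):f\in X_J,\ \|g\|\le1\},\qquad v(J)=E\,L\Big(\sum_{i\le J}\xi_i\phi_i\Big),\qquad k(J)=\frac{v(J)^2}{w(J)^2}.$$

Both $w$ and $v$ are nondecreasing, and are constant for $J\ge n$. Clearly $k(J)\le J$. A norming functional shows that $k(J)\ge2/\pi$.

We call $L$ *regular* if $w(1)>0$ and there are $0<a\le b<\min(s,r-\frac12)$ such that

$$\Big(\frac MJ\Big)^a\lesssim\frac{w(M)}{w(J)}\lesssim\Big(\frac MJ\Big)^b,\qquad\frac{v(M)}{v(J)}\lesssim\Big(\frac MJ\Big)^{b+1/2},\qquad1\le J\le M\le n. \tag{3.3}$$

The lower bound says that $L$ is stronger than the prediction norm. For the weights $j^\gamma$ of [18] one has $2b=\gamma+2\beta$, and the upper limits on $b$ are their conditions for finite bias and variance.

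We use three standard facts about a seminorm of a centered Gaussian sum $\sum t_i\xi_i\phi_i$ (see Ledoux and Talagrand [12]):

- Its mean is nondecreasing in each $|t_i|$ (the contraction principle).
- The mean of its maximum over partial sums is at most twice its mean (Lévy's inequality).
- Its mean is at most an absolute constant times its median.

**Lemma 2:** Let $F$ have order $s$, let $L$ be regular, and let $1\le J\le n$.

(a) If $f\in F$ and $|t_i|\lesssim\min\{1,(i/J)^r\}$, then $L(\sum t_ig_i\phi_i)\lesssim w(J)J^{-s}$.

(b) If $J=J(\lambda)$ and $\sum_{i\le M}z_i^2\le M$ for all $M$, then $L(\sum A_iz_i\phi_i)\lesssim w(J)\sqrt J$.

(c) $E\sup_{\lambda:J(\lambda)\le J}L(\sum A_i\xi_i\phi_i)\lesssim v(J)$.

(d) For a constant $\kappa>0$ there is an $f^J$, with coefficients supported on $\kappa J<i\le J$, such that $\|g^J\|\le1$ and $L(f^J)\ge w(J)/2$.

**Proof:** Split the sums into blocks $M/2<i\le M$, for $M=1,2,4,\dots$. In (a) and (b) a block contributes at most a constant times

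$$w(M)M^{-s}\min\{1,(M/J)^r\}\qquad\text{and}\qquad w(M)\sqrt M\min\{1,(J/M)^r\},$$

respectively. These bounds decay geometrically on both sides of $M=J$.

For (c), use the blocks $i\le J$ and $2^{q-1}J<i\le2^qJ$, $q\ge1$. The $A_i$ are nonincreasing. So summation by parts and Lévy's inequality bound the contribution of block $q$ by $C2^{-qr}v(2^qJ)$. Now sum over $q$, using (3.3).

For (d), take an element attaining $w(J)$ and delete its coordinates $i\le\kappa J$. By (3.3), the deleted part has loss at most $w(J)/2$ if $\kappa$ is small. ∎

Parts (a) and (b) use only the upper bound on $w$ in (3.3). Part (a) needs (3.1) with $b<s<r$, and part (b) needs $b<r-\frac12$. In particular both hold for the prediction norm, with $b=0$.

Call $f$ *hidden* if $\sum_{i\le M}g_i^2\le\eta\epsilon^2M$ for all $M$. GCV estimates such a solution by almost zero.

**Lemma 3:** Suppose that the upper bound on $w$ in (3.3) holds with $b<r-\frac12$. If $f$ is hidden, then

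$$E\,L(\hat f_{\hat\lambda}-f)\ge L(f)-C\epsilon w(1).$$

**Proof:** Condition (2.4) holds with $N=1$. Hence $\hat J\le T$ and $\sum_{i\le M}y_i^2\le4T\epsilon^2M$ for all $M$. Lemma 2(b) gives $L(\hat f_{\hat\lambda})\lesssim T^{b+1}\epsilon w(1)$. ∎

## 4. CONVERGENCE RATES OF THE OPTIMAL λ AND OF GCV

Put

$$R(\lambda)=\sup_{F}E\,L(\hat f_\lambda-f),\qquad R_{GCV}=\sup_FE\,L(\hat f_{\hat\lambda}-f),\qquad R^*=\inf_{\tilde f}\sup_FE\,L(\tilde f-f).$$

The last infimum is over all estimators, linear or not. As in [18], $\lambda$ is called *optimal* if $R(\lambda)\asymp\inf R$. Let

$$J_P=n^{1/(2s+1)},\qquad\lambda_P=J_P^{-r}.$$

This is the familiar optimal choice for prediction. By Lemma 2(a) and (2.3), its maximum risk in the prediction norm is $O(J_P^{-s})$. Note that $J_P^{-s}\asymp\epsilon\sqrt{J_P}$.

**Theorem 1:** Assume (2.1) and (2.2). Let $F$ be a class of order $s$, where $\frac12<s<r$, and let $L$ be a regular loss.

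(A) Uniformly in $0\le\lambda\le\infty$, with $J=J(\lambda)$,

$$R(\lambda)\asymp w(J)\Big\{J^{-s}+\sqrt{k(J)/n}\Big\}. \tag{4.1}$$

There is a $J_0\in[1,n]$ with $J_0^{2s}k(J_0)\asymp n$. For any such $J_0$, the value $\lambda_0=J_0^{-r}$ is optimal, $\lambda_0\lesssim\lambda_P$, and $\inf R\asymp w(J_0)J_0^{-s}$.

(B) The risk of GCV satisfies

$$R_{GCV}\asymp R(\lambda_P)\asymp w(J_P)J_P^{-s}\lesssim\sqrt{J_P/k(J_P)}\;R^* .$$

(C) The following are equivalent as $n\to\infty$:

1. $k(J_P)\asymp J_P$.
2. $\lambda_P$ is optimal for $L$.
3. $R_{GCV}\lesssim\inf R$.
4. $R_{GCV}\asymp R^*$.
5. Some rule for choosing $\lambda$, possibly from the data, has maximum risk $O(J_P^{-s})$ in the prediction norm and maximum risk $O(\inf R)$ under $L$.

**Proof:**

(A) The error is $\epsilon\sum A_i\xi_i\phi_i-\sum B_ig_i\phi_i$. So the upper bound in (4.1) follows from Lemma 2(a) and (c).

By convexity and the symmetry of the noise, the risk is at least the mean loss of each of these two terms. If $\lambda\le1$, the contraction principle bounds that of the first below by $c\epsilon v(J)$. If $\lambda\ge n^{-r}$, take $g_i=cJ^{-s}g_i^J/B_i$. Since $B_i\gtrsim1$ on the support of $g^J$, this solution belongs to $F$ for small $c$. Its bias has loss at least $cw(J)J^{-s}/2$.

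These bounds cover all $\lambda$. For $\lambda>1$ the first term in (4.1) dominates. For $\lambda<n^{-r}$ the second does, because $s>\frac12$.

The function $J^{2s}k(J)$ is below $n$ at $J=1$ and above $n$ at $J=n$. It changes by a bounded factor when $J$ is doubled. Thus $J_0$ exists, and $k(J_0)\le J_0$ gives $J_0\gtrsim J_P$. By (4.1), $R(\lambda_0)\asymp w(J_0)J_0^{-s}\asymp\epsilon v(J_0)$.

For $J\ge J_0$ we have $R(\lambda)\gtrsim\epsilon v(J)\ge\epsilon v(J_0)$. For $J\le J_0$, (3.3) gives

$$R(\lambda)\gtrsim w(J)J^{-s}\gtrsim(J_0/J)^{s-b}R(\lambda_0). \tag{4.2}$$

Hence $\lambda_0$ is optimal.

(B) The order of $R(\lambda_P)$ follows from (4.1) and $k(J_P)\le J_P$.

Lemma 2(a), applied to the prediction norm, shows that every $f\in F$ satisfies (2.4) with $N=CJ_P$. Put $M=TN\ge\hat J$. By (2.6),

$$L\Big(\sum_{i\le M}B_i(\hat\lambda)g_i\phi_i\Big)\le w(M)\,\epsilon\sqrt{TM}\lesssim T^{b+1}\epsilon\,w(N)\sqrt N .$$

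Lemma 2(b) gives the same bound for the noise term. Lemma 2(a) bounds the bias from $i>M$ by $Cw(N)N^{-s}$. Taking expectations, $R_{GCV}\lesssim w(J_P)J_P^{-s}$.

For the reverse inequality take $f=c\epsilon\sqrt{J_P}\,f^{J_P}$. If $c$ is small, $f$ is hidden and belongs to $F$. Its loss is at least $c\epsilon\sqrt{J_P}\,w(J_P)/2$, which is of larger order than $\epsilon w(1)$. Now apply Lemma 3.

It remains to show that

$$R^*\gtrsim\epsilon\,v(J_P). \tag{4.3}$$

We use a Gaussian prior; compare the lower bound for an unrestricted mean in Depersin and Lecué [5]. Let the $g_i$, $i\le J_P$, be independent $N(0,\tau^2)$, where $\tau^2=\frac12c_0^2J_P^{-2s-1}\asymp\epsilon^2$. Let the other $g_i$ vanish. By (3.2), $P(f\notin F)\to0$.

Given $y$, draw $f'$ from the posterior, independently of $f$. If an estimator $\tilde f$ has maximum risk $\rho$ on $F$, then

$$P\{L(\tilde f-f)>8\rho\}\le\tfrac18+o(1),$$

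and the same holds for $f'$. So the median of $L(f-f')$ is at most $16\rho$. But the coordinates $g_i-g_i'$, $i\le J_P$, are independent centered normal variables, with variance $2\tau^2\epsilon^2/(\tau^2+\epsilon^2)\asymp\epsilon^2$. Comparing mean and median proves (4.3).

(C) By (B), 1 implies 4, and 3 implies 2. Since $R^*\le\inf R$, 4 implies 3. If 2 holds, then (4.2) forces $J_0\asymp J_P$. Thus $k(J_P)\asymp k(J_0)\asymp nJ_P^{-2s}=J_P$, which is 1. Also 2 implies 5, using the rule $\lambda_P$.

Finally, suppose that a rule $\tilde\lambda$ satisfies 5, and that $k(J_P)/J_P\to0$ along a subsequence. For $f\in F$ with $\|g\|\le c_0J_P^{-s}$, the prediction bound gives

$$E\Big(\sum A_i(\tilde\lambda)^2\xi_i^2\Big)^{1/2}\lesssim\sqrt{J_P}.$$

When $J(\tilde\lambda)>C_1J_P$, the sum is at least $c\sum_{i\le C_1J_P}\xi_i^2$. By Markov's inequality there is therefore a constant $C_1\ge1$ such that $J(\tilde\lambda)\le C_1J_P$ with probability at least $\frac12$, for all these $f$.

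Take $f=c_0M^{-s}f^M$ with $M=C_2J_P$. On the event just described, $A_i(\tilde\lambda)\lesssim(C_1/(\kappa C_2))^r$ on the support of $g$. For a large constant $C_2$ this gives $L(\sum A_i(\tilde\lambda)g_i\phi_i)\le L(f)/2$. By Lemma 2(c),

$$E\,L(\hat f_{\tilde\lambda}-f)\ge\tfrac14L(f)-C\epsilon v(J_P)\ge\big(c-o(1)\big)\,w(J_P)J_P^{-s}.$$

Hence 2 holds along the subsequence, and therefore so does 1. This is a contradiction. ∎

## 5. THE OPTIMAL λ FOR CONVOLUTION EQUATIONS

Let $Kf=h*f$ on the circle, where $h$ is even with Fourier coefficients $h_j$ and $f$ has mean zero. Let the penalty be $(2\pi)^{-2m}\int(f^{(m)})^2$. As in [18] we neglect aliasing, so the model is (2.1) with

$$\phi=\sqrt2\,h_j^{-1}\cos2\pi jt\quad\text{or}\quad\sqrt2\,h_j^{-1}\sin2\pi jt,\qquad\mu=j^{2m}/h_j^2,$$

arranged in order of increasing $\mu$.

**Case I: $|h_j|\asymp j^{-\beta}$, $\beta\ge0$, with the frequencies $j\le n/2$ observed.**

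Here $r=2(m+\beta)$. The space $X_J$ contains all frequencies up to $cJ$ and none above $CJ$. For the quadratic losses of [18] with $\gamma+2\beta>0$, we have $w^2\asymp J^{\gamma+2\beta}$ and $v^2\asymp J^{\gamma+2\beta+1}$. Thus $k\asymp J$, whatever the value of $\gamma$.

Now let $L(f)=\|f^{(l)}\|_p$, $1\le p\le\infty$. The inequalities of Bernstein and Nikolskii give

$$w(J)\asymp J^b,\qquad b=\beta+l+\max\Big(0,\frac12-\frac1p\Big).$$

This order is attained by one frequency if $p\le2$, and by a modulated Fejér kernel if $p>2$.

By the contraction principle, $v(J)$ can be computed from stationary Gaussian polynomials. It has order $J^{\beta+l+1/2}$ for $p<\infty$, with an extra factor $\sqrt{\log2J}$ for $p=\infty$ (see Kahane [10]). So $L$ is regular when $0<b<\min(s,r-\frac12)$, and then Theorem 1 gives:

| Loss | $k(J)$ | Optimal $\lambda_0$ |
|---|---|---|
| $1\le p\le2$ | $J$ | $n^{-r/(2s+1)}$ |
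| $2<p<\infty$ | $J^{2/p}$ | $n^{-r/(2s+2/p)}$ |
| $p=\infty$ | $\log 2J$ | $(n/\log n)^{-r/(2s)}$ |

The first row is the rate $n^{-(m+\beta)/(\alpha+\beta)}$ of [18]. The order of the derivative plays no part, and GCV is minimax in order exactly when $p\le2$. For direct observations the risks at $\lambda_0$ are the known rates of linear estimators (see Nemirovski [17]).

**Case II: $h_j=\sin(\pi j\omega)/(\pi j\omega)$, the boxcar of width $\omega$.**

Write $\langle x\rangle$ for the distance from $x$ to the integers. Let $\omega$ be badly approximable, so that $\langle j\omega\rangle\ge c/j$. Take $m>2$ and $L(f)=\|f\|_2$, and let $F$ be the unit ball of the penalty. We observe the $n$ coordinates with the smallest $\mu$.

We have $|h_j|\asymp\langle j\omega\rangle/j$. Of any two consecutive $j$, one has $\langle j\omega\rangle\ge\langle\omega\rangle/2$. Hence (2.2) holds with $r=2m+2$, and $s=m+1$.

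Consider the frequencies $P\le j<2P$ occurring in $X_J$. The points $j\omega$ are $c/P$ apart modulo one, and

$$\langle j\omega\rangle\gtrsim\delta=\max\{1/P,(P/J)^{m+1}\}.$$

These frequencies therefore contribute to $\sum h_j^{-2}$ at most a constant times

$$P^2\sum_{i\ge0}(\delta+i/P)^{-2}\lesssim P^3/\delta=\min\{P^4,\ P^{2-m}J^{m+1}\}.$$

Summing over dyadic $P$ gives $v(J)^2\lesssim Q^4$, where $Q=J^{(m+1)/(m+2)}$.

The continued fraction denominators of $\omega$ have bounded successive ratios. So for large $J$ the space $X_J$ contains a frequency $j\asymp Q$ with $\langle j\omega\rangle\asymp1/j$, and $w(J)\gtrsim Q^2$. Thus $w\asymp v\asymp Q^2$, the loss is regular, and $k\asymp1$. Theorem 1 gives

$$\lambda_0\asymp n^{-1},\qquad\lambda_P=n^{-\frac{2m+2}{2m+3}},\qquad\inf R\asymp n^{-\frac m{2m+4}},\qquad R_{GCV}\asymp n^{-\frac m{2m+4}\cdot\frac{2m+2}{2m+3}}.$$

The exponent for $\inf R$ is the minimax exponent found by Johnstone and Raimondo [8]. GCV misses it by a power of $n$, although the loss is the ordinary solution error and there is no saturation.

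## 6. CONVERGENCE RATES OF GCV OVER HÖLDER CLASSES

In Case I the unfavorable solutions for $p>2$ are high narrow peaks. We now ask what happens when smoothness is required uniformly in $t$.

Fix a smooth even $\psi\ge0$, supported in $\frac12\le|x|\le2$, with $\sum_M\psi(j/M)=1$ for integers $j\ne0$. Here and below $M$ and $P$ run over $1,2,4,\dots$. Let $\Delta_M$ be the Fourier multiplier $\psi(j/M)$. The Hölder–Zygmund ball $\mathcal C^\nu$ consists of the continuous $f$ of mean zero with $\|\Delta_Mf\|_\infty\le M^{-\nu}$ for all $M$. The data are as in Case I, with $n$ even, but $f$ may now contain all frequencies.

**Theorem 2:** Let $h_j=j^{-\beta}$, with $\beta\ge0$, $2m+\beta>1$ and $0<\nu<2m+\beta$. Put $s=\nu+\beta$ and $p_*=2+(2\beta+1)/\nu$.

(A) For fixed $1\le p\le\infty$,

$$\sup_{f\in\mathcal C^\nu}E\|\hat f_{\hat\lambda}-f\|_p\asymp\begin{cases}n^{-\nu/(2\nu+2\beta+1)},&p<p_*,\\[2pt](n/\log n)^{-\nu/(2\nu+2\beta+1)},&p=p_*,\\[2pt]n^{-(\nu+1/p)/(2\nu+2\beta+2)},&p>p_*.\end{cases}$$

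(B) The fixed choice $\lambda_P$ has maximum risk $O(n^{-\nu/(2\nu+2\beta+1)})$ for every $p<\infty$. For $p=\infty$ the same bound holds with an extra factor $\sqrt{\log n}$.

**Proof:** Note that $1/p_*=\nu/(2\nu+2\beta+1)$, that $s<r$, and that $r>\beta+1$. Put $M_0=n^{1/(2\nu+2\beta+2)}$.

*Preliminary bounds and part (B).* Let $A_\lambda$ be the multiplier $(1+\lambda|j|^r)^{-1}$, and let $B_\lambda=I-A_\lambda$. Let $\Pi$ be the Fourier partial sum of order $n/2$, and put $W=\sum\xi_i\phi_i$. Then

$$\hat f_\lambda-f=\epsilon A_\lambda W-B_\lambda f-(I-\Pi)A_\lambda f. \tag{6.1}$$

On functions with spectrum in $M/2\le|j|\le2M$, the operators $A_\lambda$ and $B_\lambda$ have $L_p$ norms at most

$$C\min\{1,(\lambda M^r)^{-1}\}\qquad\text{and}\qquad C\min\{1,\lambda M^r\},\qquad 1\le p\le\infty. \tag{6.2}$$

Indeed, after rescaling by $M$ and a smooth cutoff, their symbols have two derivatives bounded by these quantities. By Poisson summation, their kernels obey the same bounds in $L_1$.

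Since $\Pi$ has norm $O(\log n)$ on $L_\infty$, the last term of (6.1) is uniformly $O(n^{-\nu}\log n)$. It is therefore negligible.

The function $\Delta_MW$ is a stationary Gaussian polynomial with variance $O(M^{2\beta+1})$. Hence $(E\|\Delta_MW\|_p^2)^{1/2}\lesssim M^{\beta+1/2}$, with an extra factor $\sqrt{\log2M}$ if $p=\infty$.

Every $f\in\mathcal C^\nu$ satisfies (3.1), so Lemma 1 applies with $N=CJ_P$. By (2.5), (6.2) and the Cauchy–Schwarz inequality,

$$\epsilon E\|A_{\hat\lambda}W\|_p\lesssim\epsilon E\Big[T^r\sum_{M\le n}\min\{1,(N/M)^r\}\|\Delta_MW\|_p\Big]\lesssim\epsilon N^{\beta+1/2}\asymp n^{-1/p_*},$$

again with an extra factor $\sqrt{\log n}$ if $p=\infty$. The same bound holds at $\lambda_P$, and (6.2) gives $\|B_{\lambda_P}f\|_\infty\lesssim J_P^{-\nu}=n^{-1/p_*}$. This proves (B).

*Upper bound in (A).* It remains to bound $U=B_{\hat\lambda}f$. Put $U_P=\sum_{M\le P}\Delta_MU$. By (6.2) and $\nu<r$, there is a constant $C_1$ with

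$$\|U\|_\infty\le C_1\hat J^{-\nu},\qquad\|U-U_P\|_\infty\le C_1P^{-\nu}. \tag{6.3}$$

Furthermore,

$$\|U_P\|_2^2\lesssim TP^{2\beta+1}/n\qquad\text{for }P\ge\hat J. \tag{6.4}$$

For $P\le n/4$ this follows from (2.6). For larger $P$ it holds because $\|U_P\|_2\lesssim1$.

If $\hat J<M_0$, take $P\in[M_0,2M_0)$ and use $\|U_P\|_\infty\lesssim\sqrt P\,\|U_P\|_2$ with (6.3) and (6.4). If $\hat J\ge M_0$, use the first part of (6.3). In both cases

$$\|U\|_\infty\le t_1:=C\sqrt T\,M_0^{-\nu}.$$

This settles $p=\infty$.

For $0<t<\|U\|_\infty$, let $P$ be the smallest dyadic number with $C_1P^{-\nu}\le t/2$. Then $\hat J<P\lesssim t^{-1/\nu}$. By (6.3), (6.4) and Chebyshev's inequality,

$$\operatorname{meas}\{|U|>t\}\le\operatorname{meas}\{|U_P|>t/2\}\lesssim\frac Tn\,t^{-p_*}.$$

With $t_0=n^{-1/p_*}$ it follows that

$$\|U\|_p^p\lesssim t_0^p+\frac Tn\int_{t_0}^{t_1}t^{p-p_*-1}\,dt .$$

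Up to a power of $T$, the right side is of order $t_0^p$ for $p<p_*$, and $n^{-1}\log n$ for $p=p_*$. For $p>p_*$ it is of order $n^{-1}M_0^{\nu(p_*-p)}=M_0^{-\nu p-1}$. Taking $p$th roots and expectations gives the upper bounds.

*Lower bound in (A).* For the sup norm $w(J)\asymp J^{\beta+1/2}$, and $\beta+\frac12<r-\frac12$. The proof of Lemma 3 therefore gives $E\|\hat f_{\hat\lambda}\|_\infty\lesssim n^{-1/2}$ whenever $f$ is hidden. This is of smaller order than each of the stated rates. So it suffices to find hidden members of $\mathcal C^\nu$ whose norms have those orders.

For $p<p_*$, take $f(t)=cJ_P^{-\nu}\cos(2\pi\lfloor J_P\rfloor t)$ with $c$ small.

For $p\ge p_*$, let $M$ run over the powers of 16 in $[M_0,J_P]$. Put $D=\lfloor n/M^{2\nu+2\beta+1}\rfloor$, so that $1\le D\le M$. Let $\Phi_D$ be the Fejér kernel of degree $D-1$, and set

$$f_M(t)=M^{-\nu}D^{-1}\Phi_D(t)\cos4\pi Mt,\qquad f=c\sum_Mf_M .$$

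The spectrum of $f_M$ lies in $M<|j|<3M$, and $\|f_M\|_p\asymp M^{-\nu}D^{-1/p}$. In particular,

$$\|f_M\|_\infty\le M^{-\nu},\qquad \|h*f_M\|_2^2\lesssim M^{-2\nu-2\beta}/D\lesssim M/n.$$

For small $c$, therefore, $f$ is hidden and belongs to $\mathcal C^\nu$.

Take smooth multipliers equal to one on $M\le|j|\le3M$ and supported in $M/2\le|j|\le4M$. Together they map $L_2$ boundedly into $\ell_2(L_2)$, and $L_\infty$ into $\ell_\infty(L_\infty)$. By interpolation, for $2\le p<\infty$,

$$\|f\|_p^p\gtrsim\sum_M\|f_M\|_p^p\asymp\frac1n\sum_MM^{\nu(p_*-p)}.$$

For $p=p_*$ the number of terms has order $\log n$. For $p>p_*$ the first term gives $M_0^{-\nu p-1}$. Finally, $\|f\|_\infty\ge f(0)\gtrsim M_0^{-\nu}$. ∎

We close with some remarks.

In Theorem 2 one fixed $\lambda$ gives the same rate for all finite $p$, and yet GCV loses a power of $n$ when $p>p_*$. It does so because it adapts to the individual solution, and a feature with little energy may be large in $L_p$. A conflict of this kind between $L_2$ and uniform loss is known for methods that keep or discard whole wavelet levels, where the exponent $\nu/(2\nu+2)$ has also appeared. See Hoffmann, Rousseau and Schmidt-Hieber [6] and Castillo and Ročková [2].

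Simulations with Gaussian random solutions will not reveal the sensitivity in Theorem 1. Let the $g_i$ be independent $N(0,i^{-2s-1})$, with $s+\frac12\le r$. For every fixed $\lambda$ the coordinates of the error are independent, centered and normal, and those with $i\le J_P$ have variance at least $c\epsilon^2$. At $\lambda_P$ the variances are $O(\epsilon^2\min\{1,(J_P/i)^{2s+1}\})$. By the contraction principle and (3.3), $\lambda_P$ then minimizes the order of the average risk for every regular loss.

Our results concern orders of magnitude only. They do not cover saturation, exponentially decaying singular values or non-Gaussian errors. Within these limits, the ratio $k(J)/J$ decides whether tuning for prediction is enough over Sobolev type classes. It depends only on the operator, the penalty and the loss, so it can be examined before any data are taken.
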